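# Limits of AHEAD: markets with three or more investors and no approximate equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *ad-hoc* electronic auction design (AHEAD) of Derchu, Guillot, Mastrolia and Rosenbaum, investors trade at a fixed price until one of them triggers an auction. Its equilibrium theory covers one buyer and one seller. We construct larger markets, with a short horizon and a stale fixed price, whose continuous-time game has no $\varepsilon$-equilibrium for small $\varepsilon$. If all simultaneous triggers commit volume, three investors suffice, and even correlated $\varepsilon$-equilibria fail to exist. If the matching engine serves one simultaneous trigger at random, four investors with unequal penalties and order capacities suffice to rule out mixed $\varepsilon$-equilibria, whichever equilibrium is played inside the auction. The second construction rests on a timing game with constant costs and uniformly random tie-breaking. For such games, four players is the exact threshold for non-existence.

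## 1 Introduction

### 1.1 Existing equilibrium results: AHEAD and games of timing

Periodic auctions have been advocated as a remedy for speed competition, see Budish et al. (2015). Derchu et al. (2020), DGMR for short, let the investors decide when an auction takes place. Trading goes on at a fixed price until an investor triggers an auction, to which he must commit a minimal volume.

Their case for the viability of this design rests on a game between one buyer and one seller. They build a Nash equilibrium when triggering is confined to a time grid (their Theorem 3.2). For a fine grid, it is an approximate equilibrium in continuous time, up to two extra terms $\varepsilon^a,\varepsilon^b$ which measure the advantage of triggering first (their Theorems 3.3 and 3.4).

The natural improvement would be a theorem without these terms, for any number of investors. For two players, the general theory is encouraging: every Dynkin game with bounded right-continuous payoffs has $\varepsilon$-equilibria (Laraki and Solan, 2013). Positive results for more players in continuous time use additional structure, such as symmetry (Laraki et al., 2005; Christensen and Oliú, 2026).

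The closest negative result is due to Laraki et al. (2005), who give a three-player timing game with constant payoffs and no $\varepsilon$-equilibrium. Simon et al. (2026) observe that this example survives public signals. They also prove that in discrete time, with a conditionally atomless filtration, $\varepsilon$-equilibria exist for any number of players.

### 1.2 Going beyond two investors

The example of Laraki et al. does not settle the question for AHEAD, for two reasons. First, its payoffs are chosen freely, whereas AHEAD investors have quadratic costs and interact only through a clearing price.

Second, it assigns special payoffs to simultaneous stops. A matching engine processes one message first, and DGMR accordingly break ties by a coin toss in their numerical study. A tie is then only a lottery over single triggers, and one may hope that this removes the obstruction. We examine both this *random priority* rule and the *fixed-volume* rule of their theoretical sections.

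### 1.3 Contribution

Under the fixed-volume rule, for every number $I\geq3$ of investors, we give a market with no correlated $\varepsilon$-equilibrium for $\varepsilon=1/500$. The investors differ only in their sides and targets.

Under random priority, for every $I\geq4$, we give a market with no mixed $\varepsilon$-equilibrium for some $\varepsilon>0$. Here the investors also differ in their penalties and maximal intensities. As in DGMR, the auction itself is played in equilibrium.

The second market reproduces a four-player timing game with constant costs. We show that every three-player game of this kind has an exact equilibrium, so the example of Laraki et al. could not have served this purpose.

Both families of markets have a short horizon and a fixed price far from the efficient price. They limit what a general theorem can assert, and are not calibrated to data.

Section 2 extends the model to $I$ investors. Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

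## 2 Model

### 2.1 Framework

The efficient price is $P^*_t=P^*_0+\sigma W_t$, where $W$ is a Brownian motion. The fixed price is $P$, the horizon is $T$, and an auction lasts $h$.

Investor $i\in\{1,\dots,I\}$ buys ($s_i=1$) or sells ($s_i=-1$). He has a target rate $v_i>0$ and a penalty $q_i>0$. His orders are counted by $\tilde N^i$, whose intensity he controls in $[\lambda_-,\lambda^i_+]$, where $0<\lambda_-<\lambda^i_+$. The market is *homogeneous* if $q_i$ and $\lambda^i_+$ do not depend on $i$, as in DGMR.

Everybody observes $(W,\tilde N)$. Investor $i$ also receives a private signal $r_i$ at time $0$. His *strategy* consists of a stopping time $\tau^i\in[0,T]$ and a predictable intensity $\lambda^i$ on $[0,T]$, both relative to his information.

Under a reference measure, the $\tilde N^i$ are Poisson processes, and they, $W$ and the vector of signals are independent. The intensities act through the usual change of measure. In particular, changing only $\tau^i$ leaves the measure unchanged.

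### 2.2 Triggering rules

The auction starts at $\tau=\min_i\tau^i$. Let $S=\{i:\tau^i=\tau<T\}$. If $S$ is empty, nobody commits any volume. Otherwise one of two rules applies.

- **Fixed volume.** A sole member of $S$ commits $\hat n$ lots. If $|S|\geq2$, each member commits $\hat n_{ab}$ lots.
- **Random priority.** One member of $S$, drawn uniformly, is *served* and commits $\hat n$ lots. The others commit nothing.

### 2.3 Objectives

Before the auction, the market maker accepts only the orders which are profitable for him. The executed volume and the running cost of investor $i$ are
$$N^i_t=\int_0^t\mathbf 1_{s_i(P-P^*_u)>0}\,d\tilde N^i_u,\qquad L^i_t=q_i\int_0^t(v_iu-N^i_u)^2du+\int_0^ts_i(P-P^*_u)\,dN^i_u .$$

During the auction he sends $m_i$ further orders, with an intensity in $[\lambda_-,\lambda^i_+]$ which is predictable for the public information. Let $n_i$ be $m_i$ plus his commitment. With a market maker of slope $K>0$, his auction cost is
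$$\mathcal C^i=q_ih\big(v_i(\tau+h)-N^i_\tau-n_i\big)^2+\frac{s_in_i}{K}\sum_js_jn_j .$$

A *selection* assigns measurably, to each public history at the start of the auction, a Nash equilibrium of this sub-game. Given a selection, let $\xi^i$ be the resulting conditional expectation of $\mathcal C^i$. Investor $i$ minimises
$$J^i=\mathbb E\Big[\frac{L^i_\tau+\xi^i}{\tau+h}\Big].$$
For one buyer and one seller, these are the objectives in Equation (8) of DGMR, with the seller's gain written as a cost.

**Remark 2.1.** For two investors, selections are provided by Proposition 3.1 of DGMR, which follows Hamadène and Mu (2014) and Jusselin et al. (2021). In general one can argue as follows.

Give the Markov intensities $\mu^i(t,m)$ the product of the weak* topologies of $L^\infty([0,h])$. Their values $V^i_\mu(t,m)$ are series of iterated integrals with Poisson tails. Hence they are continuous in $\mu$ and in the initial state, uniformly in $t$. The pointwise minimisers of $\nu\mapsto\nu\,(V^i_\mu(t,m+e_i)-V^i_\mu(t,m))$ therefore form a convex-valued correspondence with closed graph. A Kakutani–Fan–Glicksberg fixed point is an equilibrium by Dynkin's formula, and the closed graph allows a measurable choice. Our results hold for every selection.

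## 3 Non-existence of approximate equilibria

### 3.1 Mixed and correlated equilibria

**Definition 3.1.** A joint law of the signals and a strategy profile form a *correlated $\varepsilon$-equilibrium* if no investor can lower $J^i$ by more than $\varepsilon$ by changing his strategy. They form a *mixed $\varepsilon$-equilibrium* if, in addition, the signals are independent.

### 3.2 The fixed-volume rule

**Theorem 3.1.** *Consider the fixed-volume rule with $h=K=\hat n=\hat n_{ab}=1$ and any $\sigma>0$. For every $I\geq3$, there is a homogeneous market with one seller and $I-1$ buyers which has no correlated $\frac1{500}$-equilibrium, for any selection.*

*For $I=3$, with investor 3 as the seller, one can take any sufficiently small $T$ and*
$$q=1,\qquad v_1=v_2=6,\qquad v_3=\tfrac{15}4,\qquad\lambda_\pm=3\pm T,\qquad P-P^*_0=1/T .$$

*Proof.* See Appendix B. ∎

Let us describe the mechanism informally. Up to constants and small errors, each buyer pays $3\tau/T$ for trading at the stale price. The auction costs are as follows, the two buyers being symmetric.

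| $S$ | $\emptyset$ | $\{1\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|
| buyer 1 | 0 | 2 | −3 | 6 | −2 | 2 |
| buyer 2 | 0 | 3 | −3 | 6 | 0 | 2 |
| seller | 0 | −3 | 1/2 | −6 | −7/2 | −15/2 |

*Table 1: Auction costs in the three-investor market.*

Each buyer prefers his own trigger to his rival's and to waiting until $T$, so the buyers race towards time $0$. Neither wants to share a trigger. The seller does not want to trigger alone, but he wants to join a buyer. A buyer can escape him only by triggering at an unpredictable time, which the race forbids.

### 3.3 Random priority

Random priority repairs this example: Table 1 shows that both buyers triggering at time $0$ is then an equilibrium. It does not repair the design in general.

**Theorem 3.2.** *Consider random priority with $h=K=1$, $\hat n=2$ and any $\sigma>0$. For every $I\geq4$, there are a non-homogeneous market with $I$ investors and an $\varepsilon>0$ such that the market has no mixed $\varepsilon$-equilibrium, for any selection.*

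*Proof.* See Appendix D. ∎

The proof goes through a simpler game.

**Definition 3.2.** In a *constant game with random priority*, the players choose independent random times in $[0,T]$. If the earliest time is less than $T$, one of the earliest players is drawn uniformly and served. If $j$ is served, player $i$ pays $c_{ij}$, where we normalise $c_{ii}=0$. If nobody stops before $T$, player $i$ pays $f_i$.

**Theorem 3.3.**

*(i) Every three-player constant game with random priority has a Nash equilibrium.*

*(ii) The four-player game with $f=(1,1,1,1)$ and*
$$c=\begin{pmatrix}0&5&1&-20\\5&0&1&-20\\-1&-1&0&6\\9&9&-10&0\end{pmatrix}\tag{1}$$
*has no $\varepsilon$-equilibrium for small $\varepsilon>0$.*

*Proof.* See Appendix C. ∎

Two players are covered by Laraki and Solan (2013), so four is the threshold for constant games. The reason is algebraic. With three players, a change of variables makes the incentive to join a tie linear, with the same matrix $c$ that governs preemption. With four players a cubic term appears, see Equation (3).

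## 4 Assessment of the design

**The time grid.** Theorems 3.1 and 3.2 apply in particular to strategies which trigger on a grid. In these markets, every such profile leaves some investor a gain which is bounded below independently of the mesh. Error terms such as $\varepsilon^a,\varepsilon^b$ therefore cannot be removed by any construction. DGMR mention in their Remark 2.1 that an exchange could accept triggers only at specified times. Here that restriction is a substantive choice, however frequent those times are.

**The motive for preemption.** DGMR associate a first-mover advantage with investors who benefit from the committed volume. In Table 1 the commitment is a net cost for everybody. A buyer preempts to prevent the commitment of another buyer, a motive which is absent with one investor on each side.

**What remains open.** We do not know whether the full model with random priority always has $\varepsilon$-equilibria when there are three investors, or when the market is homogeneous. Theorem 3.3(i) only excludes three-player obstructions with constant costs.

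## Appendix A. Short horizons

From now on $h=K=1$, $T\leq1$ and $D=P-P^*_0>0$. We write $|n|=\sum_jn_j$, and $e_j$ for the unit vectors. Set
$$\Phi_i(n)=q_i(v_i-n_i)^2+s_in_i\sum_js_jn_j .$$

**Lemma A.1.** *For all strategies and all auction intensities,*
$$J^i=\mathbb E[\Phi_i(n)]+(1+O(T))\,\mathbf 1_{s_i=1}\,D\,\mathbb E\int_0^\tau\lambda^i_t\,dt+O(T).\tag{2}$$
*The constants depend only on upper bounds for $I$, $\sigma$, the commitments and the $q_j,v_j,\lambda^j_+$.*

*Proof.* Since the intensities are bounded, $\mathbb E[\tilde N^i_T+(\tilde N^i_T)^2]=O(T)$, and $n$ has bounded conditional second moments given the history at $\tau$. We have
$$|\mathcal C^i-\Phi_i(n)|\leq C\big(T+N^i_\tau+(N^i_\tau)^2\big)(1+|n|),$$
whose expectation is $O(T)$. The first term of $L^i_\tau$ also has expectation $O(T)$.

The second term has expectation $\mathbb E\int_0^\tau(s_i(D-\sigma W_t))^+\lambda^i_t\,dt$, and
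$$\big|(s_i(D-\sigma W_t))^+-D\mathbf 1_{s_i=1}\big|\leq\sigma|W_t| .$$
We conclude using $L^i_\tau\geq0$ and $1-T\leq(1+\tau)^{-1}\leq1$. ∎

## Appendix B. Proof of Theorem 3.1

Let investor 3 be the only seller. Take $\lambda_\pm=3\pm T$ and $D=1/T$, and write $\iota_j=\mathbf 1_{j\in S}$.

*Step 1: The limiting costs.* By the product formula for counting processes, whatever the auction intensities, the conditional moments satisfy
$$\mathbb E[m_j]\in[\lambda_-,\lambda_+],\qquad\mathbb E[m_jm_k]-\mathbf 1_{j=k}\mathbb E[m_j]\in[\lambda_-^2,\lambda_+^2].$$
Since $\Phi_i$ is quadratic, we may treat the $m_j$ as independent Poisson variables of mean 3, with an error $O(T)$. Expanding $\Phi_i$ and using (2) gives
$$J^i=\text{const}_i+\mathbb E[X_i]+O(T),\qquad X_i=\gamma_i\iota_i+(3+\iota_i)\,s_i\sum_{j\neq i}s_j\iota_j+\mathbf 1_{s_i=1}\frac{3\tau}T,$$
where
$$\gamma_i=q(7-2v_i)+7+3s_i\sum_{j\neq i}s_j .$$
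For $I=3$, the stated parameters give $\gamma_1=\gamma_2=2$ and $\gamma_3=1/2$. This is Table 1.

*Step 2: Four deviations.* Suppose that a correlated $\varepsilon$-equilibrium is played. We keep the intensities fixed and consider the following deviations, with $t\downarrow0$.

- *Delay:* buyer $i\in\{1,2\}$ replaces $\tau^i$ by $(\tau^i+t)\wedge T$. In the limit, he leaves $S$ if he was part of a tie, and nothing else changes.
- *Rush:* buyer $i\in\{1,2\}$ replaces $\tau^i$ by $\tau^i\wedge t$. On $\{\tau=0\}$ nothing changes. On $\{\tau>0\}$ he eventually triggers alone, so $X_i\to2$.
- *Abstain:* the seller uses $\tau^3=T$. He leaves any tie, and his new $X_3$ is always at most $0$.
- *Join:* the seller uses $\tau^3=0$.

The *gain* of a deviation is the pathwise limit of the decrease in the deviator's $X_i$. By bounded convergence, each gain has expectation at most $\varepsilon+O(T)$.

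*Step 3: Conclusion for $I=3$.* Table 2 gives lower bounds on the gains, read from Table 1. The Delay and Rush columns are summed over the two buyers. The last column is
$$\Sigma=138\,\text{Delay}+8\,\text{Rush}+162\,\text{Abstain}+2\,\text{Join}.$$

| time | $S$ | Delay | Rush | Abstain | Join | $\Sigma$ |
|---|---|---|---|---|---|---|
| $\tau=0$ | $\{1\}$, $\{2\}$ | 0 | 0 | 0 | 1/2 | 1 |
| $\tau=0$ | $\{3\}$ | 0 | 0 | 1/2 | 0 | 81 |
| $\tau=0$ | $\{1,2\}$ | 6 | 0 | 0 | 3/2 | 831 |
| $\tau=0$ | $\{1,3\}$, $\{2,3\}$ | 1 | 0 | −1/2 | 0 | 57 |
| $\tau=0$ | $\{1,2,3\}$ | 4 | 0 | −3/2 | 0 | 309 |
| $\tau>0$ | $\{1\}$, $\{2\}$ | 0 | 1 | 0 | −7/2 | 1 |
| $\tau>0$ | $\{3\}$ | 0 | −10 | 1/2 | 0 | 1 |
| $\tau>0$ | $\{1,2\}$ | 6 | 8 | 0 | −13/2 | 879 |
| $\tau>0$ | $\{1,3\}$, $\{2,3\}$ | 1 | −6 | −1/2 | −4 | 1 |
| $\tau>0$ | $\{1,2,3\}$ | 4 | 0 | −3/2 | −8 | 293 |
| $\tau=T$ | $\emptyset$ | 0 | 2 | 0 | −1/2 | 15 |

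*Table 2: Lower bounds on the gains.*

Thus $\Sigma\geq1$ on every path. The weights of the six individual gains add up to $2\cdot138+2\cdot8+162+2=456$. Hence $1\leq456\,\varepsilon+O(T)$, which excludes $\varepsilon=1/500$ for small $T$.

*Step 4: More investors.* For $I>3$, choose the targets so that $\gamma_1,\gamma_2,\gamma_3$ are as above and $\gamma_l=\bar\gamma$ for $l\geq4$. Given $\bar\gamma$, all targets are positive if $q$ is large.

Table 2 remains valid on $\{S\subset\{1,2,3\}\}$. On the complement, $\Sigma$ is bounded below by a constant which does not depend on $\bar\gamma$. The gain of buyer $l\geq4$ from using $\tau^l=T$ is $0$ if $l\notin S$, and at least $\bar\gamma-7I$ if $l\in S$.

Add the average of these $I-3$ gains to $\Sigma$. For large $\bar\gamma$, the sum is at least 1 on every path. Hence $1\leq457\,\varepsilon+O(T)$, and we conclude as before. ∎

## Appendix C. Proof of Theorem 3.3

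### C.1 The game at time zero

Suppose that the players stop at time $0$ independently, with probabilities $p_j$. Let $A_i(p)$ be the cost of player $i$ if he stops at $0$. Let $B_i(p)$ be his cost if he does not, counting $0$ when no rival stops. Thus $B_i$ is the limiting cost of stopping at $t\downarrow0$.

Joining a non-empty set $R$ of rivals saves $\sum_{j\in R}c_{ij}/(|R|(|R|+1))$. With four players, and $\{k,l\}$ the complement of $\{i,j\}$, we get
$$B_i-A_i=\sum_{j\neq i}c_{ij}\,p_j\Big(\frac12-\frac{p_k+p_l}3+\frac{p_kp_l}4\Big).$$
Substitute $p_j=3z_j/(1+2z_j)$, an increasing bijection of $[0,1]$. The bracket becomes $(2+z_kz_l)/(4(1+2z_k)(1+2z_l))$. So $B_i-A_i$ has the sign of
$$H_i(z)=\sum_{j\neq i}c_{ij}z_j+\frac12\Big(\sum_{j\neq i}c_{ij}\Big)\prod_{j\neq i}z_j .\tag{3}$$
For three players, setting $z_4=0$ leaves $H_i=(cz)_i$.

Call $z$ *stable* if $\max_jz_j=1$ and, for every $i$,
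$$z_i>0\Rightarrow H_i\geq0,\qquad z_i<1\Rightarrow H_i\leq0 .$$
Complementarity conditions on the matrix of single stops also underlie the study of quitting games by Solan and Solan (2020).

### C.2 Four players

**Lemma C.1.** *The matrix (1) has no stable vector.*

*Proof.* We have
$$\begin{aligned}H_1&=5z_2+z_3-20z_4-7z_2z_3z_4,&H_3&=6z_4-z_1-z_2+2z_1z_2z_4,\\H_2&=5z_1+z_3-20z_4-7z_1z_3z_4,&H_4&=9z_1+9z_2-10z_3+4z_1z_2z_3 .\end{aligned}$$
Let $z$ be stable. If $z_1>z_2$, then $H_1\geq0\geq H_2$. The first inequality gives $z_4\leq3/10$. Then $H_2-H_1=(z_1-z_2)(5-7z_3z_4)>0$, a contradiction. By symmetry, $z_1=z_2=:x$.

Suppose $x=0$. If $z_4>0$, then $H_3>0$, so $z_3=1$ and $H_4<0$, which is impossible. Hence $z_4=0$ and $z_3=1$. But then $H_1=1$, contradicting $x=0$.

So $x>0$. From $H_1\geq0$ we get $z_4\leq3/10$, hence $H_4\leq0$, hence $z_3\geq9x/5>x$. The maximal coordinate must therefore be $z_3=1$. Now $H_3\geq0$ forces $z_4>0$. Thus $H_4=4x^2+18x-10=0$, that is, $x=1/2$.

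Finally, $H_1\geq0$ gives $z_4\leq7/47$, whereas $H_3\geq0$ gives $z_4\geq2/13>7/47$. ∎

The next argument follows the scheme of Laraki et al. (2005): preemption forces the game to end at time $0$, where it has no equilibrium.

**Proposition C.1.** *There is $\delta_0>0$ with the following property. Let $\tau^1,\dots,\tau^4$ be random times in $[0,T]$ such that the events $\{\tau^i=0\}$ are independent, with probabilities $p_i$. Let $V_i$ be the expected costs under random priority, for the matrix (1) and $f=(1,1,1,1)$. Then*
$$V_i\geq\min(A_i(p),B_i(p))+\delta_0\quad\text{for some }i .$$

*Proof.* Let $y=(100,100,670,19)$, so that $y^\top c=(1,1,10,20)$ and $\sum_iy_i=889$. On $\{\tau>0\}$, the $y$-weighted sum of the costs is at least 1. The event $\{\tau=0\}$ contributes $p_iA_i+(1-p_i)B_i$ to $V_i$. Hence
$$\sum_iy_i\big(V_i-\min(A_i,B_i)\big)\geq\sum_iy_i\big(p_iA_i+(1-p_i)B_i-\min(A_i,B_i)\big)+\prod_i(1-p_i).$$
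The right-hand side is continuous and non-negative on $[0,1]^4$, and vanishes only if $z$ is stable. By Lemma C.1 its minimum is positive. Take for $\delta_0$ this minimum divided by 889. ∎

Player $i$ can obtain $A_i$ and approach $B_i$. This proves (ii).

### C.3 Three players

For $j\neq i$, write $i\to j$ if $c_{ij}\geq0$.

We first observe that a stable $z$ with $z_i=1$ and $i\to j$ yields an equilibrium. Each player $k$ stops at $0$ with probability $p_k$. Failing this, $j$ stops at a uniform time in $(0,T)$, and the third player never stops. The rivals of $i$ only face the game at time $0$. If $i$ waits, he pays at least $B_i\geq A_i$.

If some $i$ has two outgoing arrows, set $p_i=1$ and let the others play a Nash equilibrium of the resulting $2\times2$ game. This gives a stable vector. We may thus assume that at most one arrow leaves each player. Four cases remain.

*No arrows.* If all $f_i\leq0$, nobody stops. Otherwise one player with $f_i>0$ stops at $0$, and the others never stop.

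*Some $i$ has an outgoing arrow and no incoming one.* Then $z=e_i$ is stable.

*The only arrows are $i\to j\to i$.* Then $z=e_i+e_j$ is stable.

*The arrows form a cycle $1\to2\to3\to1$.* With indices modulo 3, let $\rho_i=c_{i,i+1}/|c_{i,i+2}|$. Then $H_i$ has the sign of $\rho_iz_{i+1}-z_{i+2}$.

Suppose first that $\rho_1\rho_2\rho_3\geq1$. If all $\rho_i\geq1$, then $(1,1,1)$ is stable. Otherwise, rotate the labels so that $\rho_2\geq1>\rho_3$. The vector $z=(1,\rho_3,1/\rho_2)$ has $H_2=H_3=0$ and $H_1\geq0$, so it is stable.

Suppose now that $\rho_1\rho_2\rho_3<1$. We use the cyclic play of Flesch et al. (1997). The system $t_{i+1}=1+\rho_it_{i+2}$ has a solution with all $t_i\geq1$. The numbers $\pi_i=1/t_i$ satisfy
$$\pi_{i+1}c_{i,i+1}+(1-\pi_{i+1})\pi_{i+2}c_{i,i+2}=0 .\tag{4}$$
Split $[0,T)$ into infinitely many consecutive intervals, assigned to players $1,2,3,1,\dots$ in turn. On reaching one of his intervals, player $i$ stops in it with probability $\pi_i$, at a uniform time. The rivals of any player then stop before $T$ almost surely.

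Let $U_i(t)$ be the conditional cost of never stopping from time $t$ on. By (4), $U_i=0$ on the intervals of $i$. It follows that $U_i\leq0$ on those of $i+2$. On those of $i+1$, $U_i$ is the left-hand side of (4) with $\pi_{i+1}$ replaced by a smaller number, so again $U_i\leq0$.

Planning to stop at $t$ costs $U_i(0)-\mathbb P(\text{no rival stops before }t)\,U_i(t)$. This is at least $U_i(0)$, with equality on the intervals of $i$. The profile is therefore an equilibrium, which proves (i). ∎

## Appendix D. Proof of Theorem 3.2

We first take four buyers. Orders will be rare, and a buyer who has committed two lots will want no more. The identity of the served buyer then matters because it determines who competes for the remaining lots. We tune this second-order effect to reproduce (1).

*Step 1: Parameters.* Let $\eta>0$ be small, and set
$$d=(4,4,8,1),\qquad g=\big(\tfrac1{28},\tfrac1{28},\tfrac12,2\big),\qquad\theta=\big(\tfrac9{28},\tfrac9{28},\tfrac{27}{14},\tfrac{112}{19}\big),$$
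$$\lambda^i_+=d_i\eta,\qquad\lambda_-=T=\eta^3,\qquad D=\eta^{-6},\qquad q_i=1+g_i+\frac{\gamma_i}2,\qquad v_i=\frac{g_i+q_i+3}{2q_i}.$$
The numbers $\gamma_i$ are chosen in Step 3. Until then, all estimates are uniform in $|\gamma_i|\leq1$.

Suppose that $j$ is served, so that $n=2e_j+m$. For $i\neq j$, direct substitution gives
$$\Phi_i-q_iv_i^2=\begin{cases}0&\text{if }m_i=0,\\|m|-1-g_i&\text{if }m_i=1,\end{cases}\qquad\Phi_j-q_jv_j^2=\gamma_j+2|m|\quad\text{if }m_j=0 .\tag{5}$$

Call the states $m=0$ and $m=e_k$, $k\neq j$, *early*. In an early state, the marginal cost of one more lot is

- $|m|-g_i$ for $i\neq j$ with $m_i=0$;
- $2q_i+2-g_i\geq3$ for $i\neq j$ with $m_i=1$;
- $4q_j+2-g_j+|m|\geq4$ for $j$.

All these numbers have modulus at least $1/28$.

*Step 2: Every selection is myopic in the early states.* Work on the event $\{N_\tau=0\}$. There the marginal costs of $\mathcal C^i$ are those above, up to $O(\eta^3)$. We claim that, for small $\eta$, in any equilibrium $\mu$ of the sub-game and in the early states, investor $i$ uses $\lambda^i_+$ if his marginal cost is negative and $\lambda_-$ otherwise, $dt\otimes d\mathbb P$-almost everywhere.

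Let $t\in[0,1]$ be the time since the start of the auction, and $m(t)$ the orders sent so far. Let $Y_t$ be the conditional expectation of $\mathcal C^i$ under $\mu$. The total intensity is $O(\eta)$ and the cost is quadratic, so
$$|Y_t-\mathcal C^i(m(t))|\leq C\eta\,(1+|m(t)|)\quad\text{for all }t .$$
Hence, when $m_i$ jumps from an early state, $\Delta Y$ has the sign of the marginal cost and $|\Delta Y|\geq1/60$.

Let $\nu$ be the claimed intensity in the early states and $\mu^i$ elsewhere. The density $Z>0$ of this deviation satisfies $Z_0=1$ and
$$dZ_t=Z_{t-}\big(\nu_t/\mu^i_t-1\big)\big(dm_i(t)-\mu^i_t\,dt\big).$$
Both $Y$ and $Z$ are square-integrable martingales, and $Z$ is purely discontinuous. Whenever $Z$ jumps, $\Delta Z$ and $\Delta Y$ have opposite signs. The deviation therefore changes the cost by
$$\mathbb E[Z_1Y_1]-Y_0=\mathbb E\sum_{t\leq1}\Delta Z_t\,\Delta Y_t\leq-\frac1{60}\,\mathbb E\int_0^1Z_{t-}|\nu_t-\mu^i_t|\,dt .$$
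Since $\mu$ is an equilibrium, $\nu=\mu^i$ almost everywhere. This proves the claim.

*Step 3: The auction values.* Let $\chi_k=\mathbf 1_{g_k>1}$ and $u_k=\min(g_k,1)$. By Step 2, in state $0$ each $k\neq j$ has intensity $d_k\eta$. In state $e_k$, an investor $l\notin\{j,k\}$ has intensity $d_l\eta$ if $\chi_l=1$. All other intensities in the early states equal $\eta^3$.

Paths with three or more orders contribute $O(\eta^3)$ to the expected costs. So do paths with an order sent at rate $\eta^3$. For distinct $i,j,k$, integrating over the jump times gives
$$\begin{aligned}\mathbb P(m=e_i)&=\eta d_i-\frac{\eta^2}2d_i\Big(d_i+\sum_{l\neq i,j}d_l(1+\chi_l)\Big)+O(\eta^3),\\\mathbb P(m=e_i+e_k)&=\frac{\eta^2}2d_id_k(\chi_i+\chi_k)+O(\eta^3).\end{aligned}$$
Note that $g_i(1+\chi_k)+(1-g_i)(\chi_i+\chi_k)=u_i+\chi_k$. By (5), when $j\neq i$ is served,
$$\mathbb E[\Phi_i]=q_iv_i^2+b_i-\frac{\eta^2}2d_id_j(u_i+\chi_j)+O(\eta^3),$$
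where
$$b_i=-\eta d_ig_i+\frac{\eta^2}2d_i\Big(d_ig_i+\sum_{k\neq i}d_k(u_i+\chi_k)\Big).$$

When $i$ himself is served, $\mathbb E[\Phi_i]=q_iv_i^2+\gamma_i+2M_i+O(\eta^3)$. Here $M_i$ is the expansion of $\mathbb E|m|$:
$$M_i=\eta\sum_{k\neq i}d_k-\frac{\eta^2}2\Big(\sum_{k\neq i}d_k\Big)^2+\frac{\eta^2}2\sum_{k\neq i}\sum_{l\neq i,k}d_kd_l\chi_l .$$

Neither $b_i$ nor $M_i$ depends on $\gamma$. We may therefore set
$$\gamma_i=b_i-2M_i-\frac{\eta^2}2d_i\theta_i=O(\eta),\qquad\beta_i=q_iv_i^2+b_i-\frac{\eta^2}2d_i\theta_i .$$
With $a=(\frac1{14},\frac1{14},\frac27,\frac2{19})$ and the matrix (1), the values of Step 1 give
$$\frac{d_i}2\big(\theta_i-d_j(u_i+\chi_j)\big)=a_ic_{ij}\qquad(j\neq i).$$
Hence, for all $i$ and $j$, conditionally on any history where $N_\tau=0$ and $j$ is served,
$$\mathbb E[\Phi_i]=\beta_i+a_i\eta^2c_{ij}+O(\eta^3),\tag{6}$$
uniformly over all selections.

*Step 4: Conclusion for $I=4$.* Fix a profile with independent signals. Up to null sets, $\{\tau^i=0\}$ depends only on $r_i$, and the change of measure preserves the law of the signals. So these events are independent, and Proposition C.1 applies.

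We have $\mathbb P(N_\tau\neq0)=O(\eta^4)$. On $\{\tau=T\}$, the conditional expectation of $\Phi_i$ is $\beta_i+O(\eta)$. Since $D\lambda_-T=1$, the middle term of (2) is at least $\frac12\mathbb P(\tau=T)$. Together with (6), this gives, for small $\eta$,
$$J^i\geq\beta_i+a_i\eta^2V_i-O(\eta^3).\tag{7}$$

Now let $i$ deviate to $\tau^i=0$, or to $\tau^i=t$ with $t\downarrow0$ and $\eta$ fixed. The middle term of (2) vanishes in the limit. The infimum of his cost over these deviations is thus at most
$$\beta_i+a_i\eta^2\min(A_i,B_i)+O(\eta^3).\tag{8}$$
By Proposition C.1, some buyer can gain at least $\delta_0\eta^2/14-O(\eta^3)$. For small $\eta$, this excludes $\varepsilon=\delta_0\eta^2/28$.

*Step 5: More investors.* For $I>4$, add sellers $l$ with $q_l=v_l=1$ and $\lambda^l_+=2\eta^3$. Their orders contribute only $O(\eta^3)$, so Steps 2 and 3 still hold when a buyer is served.

The conditional expectation of $\Phi_l$ is $5+O(\eta)$ if $l$ is served, and $1+O(\eta^3)$ otherwise. Seller $l$ can avoid being served by using $\tau^l=T$. By (2), in an $\varepsilon$-equilibrium with the same $\varepsilon$ he is therefore served with probability $O(\eta^2)$. Consequently
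$$\mathbb P(\tau^l=0)\leq\mathbb P(l\in S)\leq I\,\mathbb P(l\text{ is served})=O(\eta^2).$$
Whoever is served, the conditional expectation of a buyer's $\Phi_i$ is $\beta_i+O(\eta)$. Hence (7) and (8) still hold, with $V_i$, $A_i$ and $B_i$ computed from the four buyers' times alone. We reach the same contradiction. ∎
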